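\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teor]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}

\title{Generic partial regularity of the free boundary for planar HJB equations with an integro-differential operator and gradient constraint}
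\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We study the free boundary of the Hamilton--Jacobi--Bellman (HJB) equation for the singular control of a two-dimensional L\'evy process in a bounded domain with analytic boundary. The process has a non-degenerate Gaussian part and a finite L\'evy measure with smooth density. No convexity is assumed. For a residual set of smooth positive running costs, we prove that almost every point of the action region lies on a segment of that region which joins a smooth arc of the free boundary to a second such arc or to the fixed boundary. For these costs the free boundary has zero area, and the solution is $C^\infty$ on an open set of full measure. The proof rests on a conservation law for the slack in the equation.
\end{abstract}

\section{Introduction and main results}

The aim of this paper is to describe the free boundary of the HJB equation
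\begin{equation}\label{hjb}
\begin{cases}
\max\{qu-\Gamma u-h,\ |Du|^2-1\}=0, &\text{a.e. in }\Om,\\
u=0,&\text{in }\R^2\setminus\Om,
\end{cases}
\end{equation}
without convexity assumptions. Its data are the following.
\begin{enumerate}[(i)]
\item A domain $\Om\subset\R^2$, a discount rate $q>0$ and a running cost $h$.
\item The generator of a Brownian motion with drift and compound Poisson jumps,
\[
\Gamma u(x)=\tfrac12\tr(\sigma D^2u(x))+\gamma\cdot Du(x)+\int_{\R^2}(u(x+z)-u(x))\,\nu(dz).
\]
\end{enumerate}
The solution divides $\Om$ into the \emph{continuation region} $\Cc=\{|Du|<1\}$ and the \emph{action region} $\A=\{|Du|=1\}$. The \emph{free boundary} is $\Om\cap\partial\Cc$.

For $\nu=0$ the equation goes back to Evans \cite{evans}, and its $C^{1,1}$ theory to Wiegner \cite{wiegner} and Ishii and Koike \cite{ishii}. Moreno-Franco \cite{moreno} added the jumps and obtained $W^{2,p}_{\loc}$ solutions in a ball, using an extension operator to define the integral term. The zero exterior condition used here is that of Kelbert and Moreno-Franco \cite{kelbert}. These works allow non-convex $h$, and they concern the solution and not the free boundary.

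The smoothness results for the free boundary that we know of need more structure. For constant $h$ and the Laplacian, the equation is that of elastic-plastic torsion, which is equivalent to an obstacle problem \cite{sibony,riviere}. For a strictly convex cost in the whole plane, Soner and Shreve \cite{soner} proved that the solution is $C^2$ and that the free boundary is a smooth curve, along which the optimal process is reflected. Further results under convexity are in \cite{wcm} and, for box constraints in every dimension, in the recent work of Chen and Qian \cite{chen}. Without convexity a second kind of boundary appears, from which the controller makes a jump. Both kinds occur, for example, in the degenerate model of \cite{dfm}. We refer to \cite[\S1.1]{dianetti} for a survey. To our knowledge, it was not known whether the free boundary of \eqref{hjb} has zero area for a typical smooth cost, even when $\Gamma=\Delta$.

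We assume the following throughout.

\medskip\noindent\textbf{Hypotheses}
{\it
\begin{enumerate}[(H1)]
\item $\Om\subset\R^2$ is a bounded domain with real analytic boundary.
\item The matrix $\sigma$ is constant, symmetric and positive definite, and $\gamma\in\R^2$.
\item The measure $\nu$ is finite and has a density in $C^\infty(\R^2)$. The case $\nu=0$ is allowed.
\item The cost $h$ belongs to $\Hh=\{h\in C^\infty(\overline\Om):h>0\text{ on }\overline\Om\}$, which carries the $C^\infty$ topology.
\end{enumerate}}

Under these hypotheses \eqref{hjb} has a unique non-negative solution $u\in C(\overline\Om)\cap C^{1,1}_{\loc}(\Om)$, and $u\le d_\Om:=\dist(\cdot,\R^2\setminus\Om)$; see Corollary \ref{homeo}. We call
\[
g=h+\Gamma u-qu\ge0
\]
the \emph{slack}. It vanishes in $\Cc$. A \emph{ray} is a maximal non-degenerate segment, with relative interior in $\Om$, along which $u$ increases with slope one. Its lower end is its \emph{foot} and its upper end is its \emph{tip}. Inside $\Om$, rays are contained in $\A$, point in the direction $Du$ and are pairwise disjoint. Tips lie in $\Om$ because $u\ge0$. A family of rays is \emph{negligible} if its union has zero area, and ``almost every ray'' is understood in this sense.

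\begin{defi}
Suppose that near $y$ the free boundary is a $C^\infty$ arc transversal to $Du$, with $\Cc$ on one side and $\A$ on the other, and that $u$ is $C^\infty$ up to the arc from each side. Take the values of $g$ from the side of $\A$.
\begin{enumerate}[(i)]
\item $y$ is a \emph{reflecting point} if $Du(y)$ points into $\A$, $g=0$ on the arc and $Du\cdot Dg>0$ at $y$.
\item $y$ is a \emph{jump point} if $Du(y)$ points into $\Cc$ and $g(y)>0$.
\end{enumerate}
A ray is \emph{regular} if it has the following three properties. Its tip is a jump point. Its foot is a reflecting point, or a point of $\partial\Om$ near which $u=d_\Om$ and $\inf g>0$. Each of its other points has a neighbourhood contained in $\A$ on which $u$ is $C^\infty$ and $g>0$.
\end{defi}

Across an arc of reflecting points $u$ is $C^{2,1}$ and not $C^3$. Across an arc of jump points it is not $C^2$. Let $\Rr$ be the union of the regular rays without their ends. The main results are these.

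\begin{teor}\label{main}
Assume (H1)--(H3). There is a dense $G_\delta$ subset of $\Hh$ such that, for every $h$ in it, $\Rr$ is open and $|\A\setminus\Rr|=0$. In particular, for these $h$, almost every ray is regular, the free boundary has zero area, and $u$ is $C^\infty$ on the open set $\Cc\cup\Rr$, which has full measure in $\Om$.
\end{teor}

\begin{teor}\label{all}
Assume (H1)--(H3), and let $h\in\Hh$ be arbitrary.
\begin{enumerate}[(i)]
\item $\Gamma u$ has locally bounded variation in the open set $\{u<d_\Om\}$.
\item The following holds for almost every ray whose foot $y$ lies in $\Om$. On the ray, $g$ agrees a.e. with a smooth function that vanishes at $y$. If the derivative of this function at $y$ is not zero, then $y$ is a reflecting point.
\end{enumerate}
\end{teor}

For the planar obstacle problem, the whole free boundary is generically smooth \cite{monneau}; see \cite{frs} for higher dimensions. Here, points which are neither reflecting nor jump points can persist for an open set of costs (Remark \ref{sharp}). We do not estimate the Hausdorff dimension of the exceptional set, and several steps work only in the plane.

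As in \cite{soner}, we study a function $v$ that behaves like $1-|Du|$. In the convex case $v$ solves an obstacle problem. This fails in general, because $Dv\ne0$ at jump points, and such points could a priori accumulate at every foot. We use four substitutes.
\begin{enumerate}[(a)]
\item For a suitable choice of $v$, the pair $(v,g)$ satisfies a conservation law like that of the dam problem. The $L^1$ method for degenerate conservation laws (see \cite{carrillo}) then gives Theorem \ref{all}(i), which is an analogue of the estimate of Brezis and Kinderlehrer \cite{bk} for the obstacle problem.
\item The positive part of $-Du\cdot Dv$ is continuous and essentially subharmonic. This identifies the blow-up of $v$ at almost every non-degenerate foot.
\item The function $v$ satisfies the free boundary condition of the obstacle problem for test functions that decrease along the rays. This suffices for an improvement of flatness, for which we follow the scheme of De Silva \cite{desilva}.
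\item Multiple zeros of the slack are removed by transversality and by a Baire category argument among analytic data.
\end{enumerate}
Coordinates along rays, and comparison with the extension of the solution along them, are also used for a different problem by McCann, Rankin and Zhang \cite{mrz}.

\subsection{Probabilistic interpretation}
Let $Y$ be the L\'evy process generated by $\Gamma$. A controller adds to $x+Y$ a process of bounded variation. Until the state leaves $\Om$, she pays the running cost $h$ and the total variation of the control, discounted at rate $q$. Equation \eqref{hjb} is the dynamic programming equation of this problem; see \cite[Prop.~1.5]{kelbert} for a verification theorem in convex domains. Moving the state down a ray costs exactly the decrease of $u$, so the rays are the displacements that can be made without loss. For the costs in Theorem \ref{main} and almost every state in $\A$, the longest such displacement either ends the process or lands on a smooth arc to which the direction of control is transversal. The proofs below are analytic.

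\medskip
We write $a=\sigma/2$, $\Delta_aw=\tr(aD^2w)$, $\Ll w=\Delta_aw+\gamma\cdot Dw$ and $q'=q+\nu(\R^2)$. The words harmonic and subharmonic refer to $\Delta_a$. For unit vectors $e,n$, let $e^\perp$ be the rotation of $e$ by $\pi/2$, and put
\[
\alpha=\alpha(e)=ae^\perp\cdot e^\perp,\qquad Q_n(x)=\frac{(x\cdot n)_+^2}{2\,an\cdot n}.
\]
The letters $c,C$ denote positive constants which may depend on the compact subset of $\Om$ under consideration. We often use \emph{non-degeneracy} \cite{caff}: if $w\ge0$ is continuous and $\Delta_aw\ge c$ in $\{w>0\}$, then $\sup_{B_r(x)}w\ge c'r^2$ for $x\in\overline{\{w>0\}}$.

Section 2 treats the penalized problem and the $BV$ estimate. Section 3 collects properties of the rays, and Section 4 studies their ends. Theorem \ref{main} is proved in Section 5. Three technical lemmas are proved in the appendix.

\section{Non-linear Dirichlet problems and a $BV$ estimate}

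\subsection{Reduction to a differential operator}
Put $\Ii w(x)=\int(w\mathbf 1_\Om)(x+z)\,\nu(dz)$. By (H3), $\Ii$ maps $L^\infty(\Om)$ continuously into $C^\infty(\overline\Om)$. With $f=h+\Ii u$, equation \eqref{hjb} becomes
\begin{equation}\label{local}
\max\{q'u-\Ll u-f,\ |Du|^2-1\}=0\ \text{ a.e. in }\Om,\qquad u=0\ \text{ on }\partial\Om.
\end{equation}
We study \eqref{local} for arbitrary $f\in\Hh$. Solutions and subsolutions in an open set are understood a.e., in the class of $W^{2,p}_{\loc}$ functions, $p>2$, that are continuous up to the boundary.

\begin{lema}\label{comp}
Let $w$ be a subsolution and $u$ a solution of the equation in \eqref{local} in an open set $E\subset\Om$. If $w\le u$ on $\partial E$, then $w\le u$ in $E$.
\end{lema}
\begin{proof}
Otherwise $(1-\rho)w-u$ has a positive interior maximum for some small $\rho>0$. There $|Du|<1$, so $(q'-\Ll)((1-\rho)w-u)\le0$ nearby. This contradicts Bony's maximum principle \cite{bony}.
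\end{proof}

We need a particular penalty. By the Cauchy--Kovalevskaya theorem there is an analytic function $V$, on an annulus around the unit circle, such that
\begin{equation}\label{V}
\tr(a^{-1}D^2V)=0,\qquad V(\xi)=0\ \text{ and }\ DV(\xi)=\xi\ \text{ for }|\xi|=1 .
\end{equation}
Shrink the annulus so that $DV(\xi)\cdot\xi>0$. On the circle $D^2V\xi^\perp=\xi^\perp$, so $\exp(NV)$ has positive definite Hessian near the circle when $N$ is large. Taking a regularized maximum with a steep radial quadratic function, we get a smooth $H$ on a neighbourhood of $\{|\xi|\ge1\}$ with $D^2H\ge cI$, equal to $\exp(NV)$ near the circle and quadratic for large $|\xi|$.

Let $\psi$ be smooth and convex, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $r-1$ for $r\ge2$. Put $\beta_\eps=\psi((H-1)/\eps)$ outside the unit disc and $\beta_\eps=0$ inside. Let $\eta$ solve $q'\eta-\Ll\eta=f$ with zero boundary values. By the method of sub- and supersolutions \cite{amann}, the problem
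\begin{equation}\label{pen}
q'u^\eps-\Ll u^\eps+\beta_\eps(Du^\eps)=f\ \text{ in }\Om,\qquad u^\eps=0\ \text{ on }\partial\Om,
\end{equation}
has a smooth solution with $0\le u^\eps\le\eta$. The next lemma is of the type proved in \cite{evans,wiegner}. Its proof is in the appendix.

\begin{lema}\label{bern}
On compact subsets of $\Om$ and for small $\eps$, the functions $Du^\eps$, $D^2u^\eps$ and $\beta_\eps(Du^\eps)$ are bounded independently of $\eps$. The bounds depend on $f$ only through $\|f\|_{C^2}$.
\end{lema}

\begin{prop}\label{exist}
Problem \eqref{local} has a unique solution $u=u[f]$. It is the limit of $u^\eps$ in $C^1_{\loc}$, it inherits the bounds of Lemma \ref{bern}, and $0\le u\le d_\Om$. For $f,\tilde f\in\Hh$ and smooth $\chi\ge0$,
\begin{equation}\label{stab}
\|u[f]-u[\tilde f]\|_\infty\le\|f-\tilde f\|_\infty/q',\qquad 0\le u[f+\chi]-u[f]\le C\|\chi\|_{L^3(\Om)} .
\end{equation}
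\end{prop}
\begin{proof}
A subsequential limit $u$ is a subsolution with $0\le u\le\eta$. On compact subsets of $\{|Du|<1\}$ the penalty eventually vanishes, so $u$ is a solution. Lemma \ref{comp} gives uniqueness, monotonicity in $f$ and the first estimate.

For the last one, solve $q'w-\Ll w=\chi$ with zero boundary values, so that $\|w\|_{C^1}\le C\|\chi\|_{L^3}$. Then $(u[f+\chi]-w)/(1+\|Dw\|_\infty)$ is a subsolution for $f$, and hence is at most $u[f]$.
\end{proof}

\begin{coro}\label{homeo}
For $h\in\Hh$, \eqref{hjb} has a unique non-negative solution $u_h$. The map $h\mapsto h+\Ii u_h$ is a homeomorphism of $\Hh$ onto an open subset of $\Hh$.
\end{coro}
\begin{proof}
We use a fixed point argument, as in \cite{moreno}. The map $w\mapsto u[h+\Ii w]$ contracts the non-negative functions in $C(\overline\Om)$ by the factor $\nu(\R^2)/q'$. Its fixed point $u_h$ depends continuously on $h$. The inverse of $h\mapsto h+\Ii u_h$ is the continuous map $f\mapsto f-\Ii u[f]$, defined on the open set of $f\in\Hh$ for which this function is positive.
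\end{proof}

\subsection{A conservation law}
From now on $u=u[f]$. Put $F=f+\gamma\cdot Du-q'u$, so that $\Delta_au=g-F$. Let $\Nn$ be the neighbourhood of $\A$ on which $Du$ lies in the annulus of \eqref{V}. On $\Nn$ define the locally Lipschitz functions
\[
v=-V(Du),\qquad e=DV(Du).
\]
Then $v\ge0$, $\{v=0\}=\A$, $Dv=-D^2u\,e$, and $e=Du$ on $\A$.

For a symmetric $2\times2$ matrix $M$, the Cayley--Hamilton theorem gives $MaM=\tr(aM)M-\det(aM)a^{-1}$. By \eqref{V}, every smooth $w$ with gradient in the annulus therefore satisfies
\[
\Delta_a[V(Dw)]=\dv(\Delta_aw\;DV(Dw)).
\]
Applying this to mollifications of $u$, we obtain
\begin{equation}\label{cons}
\Delta_av+\dv(ge)=\dv(Fe)\quad\text{in the sense of distributions in }\Nn .
\end{equation}

The map $M\mapsto(Me,\tr(aM))$ is injective on symmetric matrices. Hence
\begin{equation}\label{hess}
D^2u\ \text{ is a linear function of }(Dv,\ g-F),\text{ with coefficients analytic in }Du .
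\end{equation}
In particular $\dv e=c_0(Du)(g-F)+b_0(Du)\cdot Dv$, where $c_0=1/\alpha$ on the unit circle. Also $e\cdot DF=e\cdot Df-q'e\cdot Du-\gamma\cdot Dv$. So, wherever $u$ is smooth, \eqref{cons} reads
\begin{equation}\label{nondiv}
\Delta_av+e\cdot Dg=e\cdot Df-q'e\cdot Du-c_0(g-F)^2+B\cdot Dv,\qquad B=-\gamma-(g-F)b_0 .
\end{equation}
With the locally Lipschitz function $K=e\cdot Df-q'e\cdot Du-c_0F^2$, we have
\begin{equation}\label{K}
\dv(Fe)=K+O(g+|Dv|),\qquad \Delta_av=K+B\cdot Dv\ \text{ on open sets where }g=0\text{ a.e.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{all}(i)]
Define $v,e,F,B$ from $u^\eps$, and let $g=\beta_\eps(Du^\eps)$. For small $\eps$, \eqref{nondiv} holds on any given compact subset of $\Nn$, and there $g$ is a non-increasing function of $v$. Differentiate \eqref{nondiv} in $x_i$ and multiply by the sign of $v_i=\partial_iv$. Kato's inequality and Lemma \ref{bern} give
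\[
\Delta_a|v_i|-e\cdot D|g_i|\ge B\cdot D|v_i|-C(1+|Dg|).
\]
Moreover $|DB|\le C(1+|Dg|)$. Testing with a function $0\le\zeta\in C^{1,1}$ of compact support in $\Nn$, we get
\begin{equation}\label{bv}
-\sum_i\int|g_i|\,e\cdot D\zeta\le C_1\int\zeta|Dg|+C(\zeta),
\end{equation}
where $C_1$ depends on $\zeta$ only through its support.

Let $x_0\in\A$ and $u(x_0)<b<d_\Om(x_0)$. For small $\rho>0$, the function $\phi=b-(1-\rho)(\rho^2+|x-x_0|^2)^{1/2}$ is negative on $\partial\Om$, exceeds $u$ at $x_0$, and has $|D\phi|\le1-\rho$. Take
\[
\zeta=\chi\exp(-Nu)(\phi-u)_+^2,
\]
where $u$ is the limit solution and $0\le\chi\in C_c^\infty(\Nn)$ equals one near $\A\cap\{\phi\ge u\}$.

At points where $Dg\neq0$ we have $|Du^\eps|>1$. As $\eps\to0$, such points of $\{\phi\ge u\}$ approach $\A$, and $e-Du\to0$ there uniformly. Hence $-e\cdot D\zeta\ge N\zeta/2$ at these points. Choosing $N=2C_1+2$ in \eqref{bv} bounds $\int\zeta|Dg|$ independently of $\eps$. Since $\beta_\eps(Du^\eps)$ converges weakly to the slack, the slack is $BV$ near $x_0$. It vanishes in $\Cc$, and $\Gamma u=g+qu-h$.
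\end{proof}

\section{Some properties of the rays}

Let $\Phi_t$ be the local flow of $e$, which is bi-Lipschitz. An integral curve contained in $\A$ has unit speed, and $u$ increases along it at rate one. It is therefore part of a ray. For $x\in\A$, let $\ell(x)$ be the distance from $x$ to the foot of its ray, with $\ell(x)=0$ if $x$ lies on no ray. Then $\ell$ is upper semicontinuous. If $\ell(y)=0$, then $\Phi_{-t}(y)\in\Cc$ for arbitrarily small $t>0$.

\begin{lema}\label{short}
Locally, $\Delta_av\ge-C\mathbf 1_{\Cc}$ in $\Nn$, and $g\le C\ell$ a.e. on $\A$.
\end{lema}
\begin{proof}
By \eqref{K}, $\Delta_a(v-\delta)_+\ge-C\mathbf 1_\Cc$. Let $\delta\to0$ to get the first claim. Now \eqref{cons} gives $e\cdot Dg\le C$ in the sense of distributions. Mollifying and using the commutator lemma \cite[Lemma II.1]{dl}, we get $g\le g\circ\Phi_{-t}+Ct$ a.e., for every small rational $t>0$.

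If $\ell(x)$ is small, there are rational $t$ arbitrarily close to $\ell(x)$ with $\Phi_{-t}(x)\in\Cc$, where $g=0$. If $\ell(x)$ is not small, use the local boundedness of $g$.
\end{proof}

Put $p=-e\cdot Dv$ in $\Cc\cap\Nn$. Let $P=\exp(p_+)-1$ there, and $P=0$ on $\A$.

\begin{lema}\label{fit}
\begin{enumerate}[(i)]
\item If $y\in\A$ and $\ell(y)=0$, then $g$ and $Dv$ have essential limit zero at $y$. Consequently $Dv(y)=0$, and $Du$ is differentiable at $y$ with $D^2u(y)=-(F/\alpha)\,e^\perp\otimes e^\perp$.
\item $P$ is continuous, and $\Delta_aP\ge-C$ locally in $\Nn$.
\end{enumerate}
\end{lema}
\begin{proof}
Let $\Cc\ni x_j\to y\in\A$. Choose $y_j\in\A$ nearest to $x_j$, and put $r_j=|x_j-y_j|$ and $e_0=e(y)$. Along a subsequence, $(x_j-y_j)/r_j\to z_0$ and
\[
r_j^{-2}\bigl[u(y_j+r_jz)-u(y_j)-r_jDu(y_j)\cdot z\bigr]\to w(z)\quad\text{in }C^1_{\loc}(\R^2),
\]
with $D^2w$ bounded. Then $v(y_j+r_j\,\cdot)/r_j\to\bar v:=-e_0\cdot Dw\ge0$. Also $\Delta_aw=\bar g-F(y)$, where $\bar g\ge0$ vanishes on $B_1(z_0)\cup\{\bar v>0\}$. By interior estimates, $Dv(x_j)\to D\bar v(z_0)$.

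(i) By Lemma \ref{short}, $g$ has essential limit zero at $y$, so $\bar g=0$. Liouville's theorem shows that $\bar v$ is affine. Being non-negative, it is constant, so $Dv(x_j)\to0$. On $\A$ we have $Dv=0$ a.e. The last assertion follows from \eqref{hess}.

(ii) Suppose that $\Lambda=\limsup_{\Cc\ni x\to y}p(x)>0$, and choose $x_j$ with $p(x_j)\to\Lambda$. Then $-e_0\cdot D\bar v\le\Lambda$ a.e., with equality at $z_0$. In particular $\bar v(z_0)>0$. By the strong maximum principle, equality holds on the component $E$ of $\{\bar v>0\}$ containing $z_0$.

On $E$ we have $D^2\bar v\,e_0=0$ and $\Delta_a\bar v=0$, so $\bar v$ equals an affine function $l$. Thus $E=\{l>0\}$, and on $E$ the function $w$ equals a quadratic polynomial $w_0$. The subharmonic function $w-w_0$ vanishes on $E$. Outside $\overline E$ it satisfies $e_0\cdot D(w-w_0)=l-\bar v<0$. Since $l$ decreases in the direction $e_0$, it follows that $w-w_0<0$ outside $\overline E$. This contradicts the strong maximum principle. So $P$ is continuous.

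In $\Cc\cap\Nn$ we have $|D^2v\,e|\le|Dp|+C$ and $|\Delta_av|\le C$, hence $|D^2v|\le C(1+|Dp|)$. There $\Delta_ae$ is bounded, because $D\Delta_au=-DF$. Differentiating the equation for $v$ in \eqref{K} now gives $|\Delta_ap|\le C(1+|Dp|)$. Therefore
\[
\Delta_aP=\exp(p)\,(\Delta_ap+aDp\cdot Dp)\ge-C\quad\text{in }\{P>0\}.
\]
As $P$ is continuous and non-negative, the inequality holds throughout.
\end{proof}

We next describe the slack along a ray. A \emph{state} is a point $(x,e,z,\kappa)\in\overline\Om\times\mathbb S^1\times\R\times\R$. It records a position, a gradient, a value and a Hessian $\kappa\,e^\perp\otimes e^\perp$. The vector field
\[
X=e\cdot D_x+\partial_z-\kappa^2\partial_\kappa
\]
has orbits $(x+te,\,e,\,z+t,\,\kappa/(1+t\kappa))$. Put $G_0=f(x)+\gamma\cdot e-q'z+\alpha\kappa$ and $G_{j+1}=XG_j$. With subscripts for directional derivatives,
\[
G_1=f_e-q'-\alpha\kappa^2,\qquad G_2=f_{ee}+2\alpha\kappa^3 .
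\]
To a point $y$ with $\ell(y)=0$ we attach the state $(y,Du,u,-F/\alpha)$, and we write $G_j(y)$ for the values there. By Lemma \ref{fit}(i), $K$ is differentiable at $y$, and
\begin{equation}\label{KG}
G_0(y)=0,\qquad K(y)=G_1(y),\qquad e\cdot DK(y)=G_2(y)+2\kappa G_1(y).
\end{equation}
A \emph{front} is a Lipschitz map from a set $S\subset\R$ of positive measure into the states, such that
\begin{equation}\label{front}
z'=e\cdot x',\qquad e'=\kappa(e^\perp\cdot x')e^\perp,\qquad e^\perp\cdot x'\ne0\qquad\text{a.e. in }S.
\end{equation}

\begin{lema}\label{orbit}
For almost every ray with foot $y\in\Om$, the slack agrees a.e. on the ray with the values of $G_0$ on the orbit through the state of $y$. In particular $G_1(y)\ge0$, and $G_2(y)\ge0$ if $G_1(y)=0$.

Up to a negligible family, these rays split into countably many families, each of which crosses a segment along which its states form a front. The rays for which some $G_j(y)$ is non-zero can be split so that the states of their feet also form fronts.
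\end{lema}
\begin{proof}
At a point of $\A$ where $Du$ is differentiable, $D^2u\,e=0$, so $D^2u=\kappa\,e^\perp\otimes e^\perp$. Choose countable dense families of horizontal and vertical lines with two properties. First, a.e. on each line, $Du$ is differentiable and $\Delta_au=g-F$. Second, the restriction of $g$ to each line is locally $BV$ in $\{u<d_\Om\}$.

The interior of each ray crosses one of these lines transversally. Since the flow is bi-Lipschitz, a family of rays is negligible exactly when its transversal crossings form a null set on each line.

Let $x(s)$ parametrize one line, and put $e(s)=Du(x(s))$. Differentiate $Du(x(s)+te(s))=e(s)$ in $s$, along the set where the ray extends that far. For almost every ray and a.e. $t$ this gives $\kappa(t)(1+t\kappa(0))=\kappa(0)$. So the states lie on an orbit of $X$, and $g=F+\alpha\kappa=G_0$. The orbit extends to the foot because $D^2u$ is locally bounded. There $G_0=0$ by Lemma \ref{short}, so the orbit passes through the state of $y$. The sign conditions follow from $g\ge0$.

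If $u(x)=d_\Om(x)$, the ray through $x$ has its foot on $\partial\Om$. So the rays under consideration lie in $\{u<d_\Om\}$. A $BV$ function of one variable is Lipschitz on each of countably many sets covering almost all of its domain. Since $\kappa=(g-F)/\alpha$, the states at the crossings form countably many fronts.

Finally, let $j\geq1$ be the first index with $G_j(y)\ne0$. The state of $y$ lies on the hypersurface $\{G_{j-1}=0,\ G_j\ne0\}$, which is transversal to $X$. By the implicit function theorem, the time at which the orbit reaches the foot is given by one of countably many smooth functions of the state at the crossing. Moving along orbits for a Lipschitz time preserves \eqref{front}.
\end{proof}

The next lemma will be applied at both ends of a ray. Its proof is in the appendix.

\begin{lema}\label{flat}
Given $\theta\in(0,1)$ and $C_0$, there are $\eps_0,r_0,c_1>0$ with the following property. Let $r\le r_0$. On $B_r(x_0)$ let $w\ge0$ be continuous and locally $C^{1,1}$ in $\{w>0\}$. Let $k$ be $C_0$-Lipschitz with $\theta\le k\le C_0$, let $n$ be a unit vector, and let $m$ be a unit vector field with $m\cdot n\ge\theta$. Assume:
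\begin{enumerate}[(a)]
\item $|\Delta_aw-k|\le C_0(|Dw|+\varrho)$ a.e. in $\{w>0\}$, where $0\le\varrho\le C_0r$, and $\varrho(x)\le t$ whenever $t>0$ and $w(x-tm(x))=0$;
\item no smooth $\phi$ with $m\cdot D\phi>0$ touches $w$ from below at a zero of $w$;
\item $|w-k(x_0)Q_n(\cdot-x_0)|\le\eps_0r^2$.
\end{enumerate}
Then, in $B_{c_1r}(x_0)$, the set $\{w>0\}$ is one side of a $C^{1,1/2}$ graph whose inner normal $n(x)$ satisfies $|n(x)-n|\le\theta/2$. At each point $x$ of the graph,
\begin{equation}\label{expan}
|w(z)-k(x)Q_{n(x)}(z-x)|\le C|z-x|^{5/2}.
\end{equation}
The constant $C$ and the $C^{1,1/2}$ norm depend only on $a,\theta,C_0,r$.
\end{lema}

\begin{rem}\label{boot}
Suppose in addition that $w\in C^1$ and $\Delta_aw=\tilde k\ge c$ in $\{w>0\}$, where $\tilde k$ is bounded and is $C^{j,1/2}$ up to the graph whenever $Dw$ is, for every $j\ge0$. Then the graph and $w$ are $C^\infty$ from the positive side.

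Indeed $\Delta_aw$ is bounded, so $Dw\in C^{0,1/2}$. The derivative $\partial_iw$ vanishes on the graph and solves $\Delta_a\partial_iw=\partial_i\tilde k$, so $Dw\in C^{1,1/2}$ up to the graph \cite[Cor.~8.36]{gt}. If $\tilde k\in C^{j,1/2}$ with $j\ge1$, the graph is $C^{j+1,1/2}$ by the theorem of Kinderlehrer and Nirenberg \cite{kn}. Schauder estimates then give $Dw\in C^{j+1,1/2}$, and we iterate.
\end{rem}

\section{Regularity at the ends of the rays}

\subsection{The feet}

\begin{lema}\label{blow}
For almost every ray whose foot $y\in\Om$ satisfies $(G_1(y),G_2(y))\ne(0,0)$, there are a unit vector $n$ with $n\cdot e(y)<0$ and a sequence $r\to0$ along which $v_r=r^{-2}v(y+r\,\cdot)$ converges locally uniformly, either to $0$ or to $K(y)Q_n$.
\end{lema}
\begin{proof}
By Lemma \ref{orbit} we may consider one front of feet $y(s)$, $s\in S$, where $s$ is the parameter of the crossing. By Lemma \ref{fit}(ii), $\mu=\Delta_aP$ is a Radon measure. Differentiate $\mu$ and $|\mu|$ with respect to length on the rectifiable set $y(S)$. We find that almost every $s_0\in S$ has these properties, with $y=y(s_0)$:
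\begin{itemize}
\item $s_0$ is a density point of $S$, and $y'(s_0)$ exists and is transversal to $e(y)$;
\item $r^{-1}\mu(y+r\,\cdot)$ and $r^{-1}|\mu|(y+r\,\cdot)$ converge weakly to multiples of length on the line $\R y'(s_0)$.
\end{itemize}
Let $n$ be the unit normal to this line with $n\cdot e(y)<0$.

Since $P(y)=0$ and $|\mu|(B_r(y))\le Cr$, the averages of $P$ at scale $r$ around $y$ are $O(r)$. The sub-mean value inequality gives $P(x)\le C|x-y|$. Thus $P_r=r^{-1}P(y+r\,\cdot)$ converges in $W^{1,1}_{\loc}$, along a sequence, to a function $P_0\ge0$. As $\Delta_aP_0$ is a multiple of length on a line, $P_0$ is locally Lipschitz. By subharmonicity, $(P_r-P_0)_+\to0$ locally uniformly.

The integral curves through the points $y(s)$, $s\in S$, fill a set $E$ of density one at $y$. A point $x\in E\cap B_r(y)$ has the form $\Phi_{-t}(y(s))$ with
\[
t=\frac{(x-y)\cdot n}{|n\cdot e(y)|}+o(r).
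\]
If $t\le0$, then $x\in\A$. Hence $P_0=0$ on $\{x\cdot n\le0\}$. If $t>0$, then
\begin{equation}\label{intP}
v(x)\le\int_0^tP(\Phi_{-t'}(y(s)))\,dt' .
\end{equation}
In particular $v\le Cr^2$ on $E\cap B_r(y)$. By Lemma \ref{short}, $M(r)=r^{-2}\sup_{B_r(y)}v$ then satisfies $M(r)\le C+o(1)M(2r)$, so it is bounded. Using \eqref{intP} and the sub-mean value inequality once more, we get
\begin{equation}\label{upper}
0\le v_r(x)\le C(x\cdot n)_+^2+o(1)\quad\text{uniformly on each compact set.}
\end{equation}
If $P_0\equiv0$ we may take $C=0$, and the proof is finished.

Otherwise $P_0>0$ in the half-plane $\{x\cdot n>0\}$, where it is harmonic. Along a subsequence, this half-plane is covered by countably many relatively compact discs $D'$ such that $P_r\to P_0$ uniformly on $\partial D'$. For small $r$ the circle $y+r\partial D'$ lies in $\Cc$. Thus $\ell\le Cr$ inside it, and $g\le Cr$ there by Lemma \ref{short}. Since $P=0$ on $\A$, we also have $|\A\cap(y+rD')|=o(r^2)$.

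So $r^{-1}(ge)(y+r\,\cdot)$ is bounded and tends to zero in $L^1(D')$. By \eqref{cons}, \eqref{K} and Lemma \ref{fit}(i),
\[
\Delta_av_r=K(y)+o(1)-\dv\bigl[r^{-1}(ge)(y+r\,\cdot)\bigr].
\]
By interior H\"older estimates, a subsequence of $v_r$ converges locally uniformly in the half-plane to a solution of $\Delta_av_0=K(y)$. By \eqref{upper}, $v_0$ has zero Cauchy data on the line, so $v_0=K(y)Q_n$. By \eqref{upper} again, the convergence is locally uniform in $\R^2$.
\end{proof}

\begin{prop}\label{feet}
For almost every ray with foot $y\in\Om$, either $y$ is a reflecting point or $G_1(y)=G_2(y)=0$.
\end{prop}
\begin{proof}
By Lemma \ref{orbit} there are two other cases to consider, and Lemma \ref{blow} applies to both.

\emph{Case 1: $K(y)=G_1(y)>0$.} By \eqref{K} and Lemma \ref{fit}(i), $\Delta_av\ge K(y)/2$ in $\Cc$ near $y$. Non-degeneracy excludes the zero limit in Lemma \ref{blow}. We apply Lemma \ref{flat} with $w=v$, $k=K$, $m=-e/|e|$ and $\varrho=0$. Conditions (a) and (c) hold for a suitable $r$.

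To check (b), suppose that $\phi$ touches $v$ from below at $x\in\A$ and $e\cdot D\phi(x)<0$. Then $v(\Phi_{-t}(x))>0$ for small $t>0$, so $\ell(x)=0$. Lemma \ref{fit}(i) gives $Dv(x)=0$, which contradicts $D\phi(x)\ne0$.

Thus near $y$ the free boundary is a transversal $C^{1,1/2}$ arc, with $e$ pointing into $\A$. On it $\ell=0$, so $v\in C^1$. By \eqref{hess}, Remark \ref{boot} applies with $\tilde k=K+B\cdot Dv$. So the arc is smooth, and $u$ is smooth up to it from $\Cc$. On the other side $u(x+te(x))=u(x)+t$ for $x$ on the arc, so $u$ is smooth there too. On the arc, $g=0$ and $e\cdot Dg=G_1>0$.

\emph{Case 2: $G_1(y)=0<G_2(y)$.} Now $v_r\to0$ along a sequence. By \eqref{KG}, the unit vector $b=-DK(y)/|DK(y)|$ satisfies $-e(y)\cdot b>0$. Put
\[
\Sigma_\rho=\{x:(x-y)\cdot b>\rho|x-y|\},\qquad w(x)=((x-y)\cdot b)^2-4\rho^2|x-y|^2 .
\]
Fix $\rho>0$ so small that $-e(y)\cdot b>\rho$ and $\Delta_aw>0$. Near $y$ we have $K<0$ in the convex cone $\Sigma_\rho$.

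If $x\in\A\cap\Sigma_\rho$ is near $y$, then so is $x-\ell(x)e(x)$, and this point also lies in $\Sigma_\rho$. Rays with $K<0$ at the foot are negligible, and $g=0$ a.e. on $\{\ell=0\}$. Hence $g=0$ a.e. in $\Sigma_\rho$ near $y$.

By \eqref{K}, $\Delta_av-B\cdot Dv<0$ there, and so $v>0$. Near $y$ we also have $\Delta_aw-B\cdot Dw>0$. The maximum principle in a truncation of $\Sigma_{2\rho}$ gives $v\ge cw$. This contradicts $v_r\to0$, so Case 2 occurs only for a negligible family.
\end{proof}

Lemma \ref{orbit} and Proposition \ref{feet} prove Theorem \ref{all}(ii). We shall also need the following fact, whose proof is in the appendix.

\begin{lema}\label{anal}
If $f$ is real analytic, then near a reflecting point the free boundary is an analytic arc, on which $u$ and $Du$ are analytic.
\end{lema}

\subsection{Propagation along the rays}
A \emph{base} is a smooth arc $y(s)$ which either consists of reflecting points or lies in $\partial\Om$. Let $e(s)$ be $Du(y(s))$ in the first case and the inner normal in the second. Since $u\le d_\Om$, a ray with foot on $\partial\Om$ follows the inner normal. Let $\tau(s)$ be the length of the ray with foot $y(s)$, with $\tau(s)=0$ if there is none. Define
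\[
\varphi(y(s)+te(s))=u(y(s))+t,\qquad U=\varphi-u,\qquad g_\varphi=f+\Ll\varphi-q'\varphi .
\]
As long as $(t,s)$ are local coordinates, $D\varphi=e(s)$, and the states of $\varphi$ follow orbits of $X$ on which $g_\varphi=G_0$. For $t\ge0$ we have $\varphi\ge u$, with equality on the rays. Since $u\in C^{1,1}_{\loc}$, the curvature $\kappa$ of $\varphi$ cannot tend to $-\infty$ on a closed ray. Thus $(t,s)$ are smooth coordinates near each closed ray issuing from the base.

For $t\ge0$ the function $U$ is non-decreasing in $t$, and
\begin{equation}\label{U}
U\ge0,\qquad\{U=0\}=\{t\le\tau(s)\},\qquad(\Ll-q')U=g_\varphi-g .
\end{equation}
By Bony's maximum principle, $g_\varphi\ge0$ on each of these rays.

\begin{lema}\label{barrier}
Let $E\subset\{t>0\}$ be a bounded open set in such a coordinate patch, with $g_\varphi\ge0$ in $E$. Let $\omega\in C^2(\overline E)$ satisfy $D\varphi\cdot D\omega\ge c$ and $g_\varphi\ge c$ on $E\cap\{\omega>0\}$. There is $\rho>0$, depending only on $c$, $\|\omega\|_{C^2}$ and the operator, such that $U\le\rho\,\omega_+^2$ on $\partial E$ implies $U=0$ on $E\cap\{\omega\le0\}$.
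\end{lema}
\begin{proof}
For small $\rho$, the function $\varphi-\rho\,\omega_+^2$ is a subsolution. Apply Lemma \ref{comp}.
\end{proof}

We say that $s_0$ is \emph{admissible up to} $T\in(0,\tau(s_0)]$ if $g_\varphi(t,s_0)>0$ for $0<t<T$, and also for $t=0$ when the base lies in $\partial\Om$.

\begin{lema}\label{tube}
For all but countably many $s_0$ the following holds. If $s_0$ is admissible up to $T$, then $U=0$ in a neighbourhood of $[0,T)\times\{s_0\}$ relative to $\{t\ge0\}$.
\end{lema}
\begin{proof}
For each rational $T_2$, discard the countably many points of $\{\tau>T_2\}$ that are not limits of this set from both sides. Take rationals $0<T_1<T_2<T$, and points $s_1<s_0<s_2$ of $\{\tau>T_2\}$ close to $s_0$.

On $E=(0,T_2)\times(s_1,s_2)$ we have $g_\varphi\ge0$. Near a reflecting base this holds because $g_\varphi=0<\partial_tg_\varphi$ on the base. The function $U$ vanishes on three sides of $E$. On the side $t=T_2$ it tends to zero as $s_1,s_2\to s_0$. Apply Lemma \ref{barrier} with $\omega=t-T_1$.
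\end{proof}

\subsection{The tips}

\begin{prop}\label{tips}
For almost every $s_0$ that is admissible up to $\tau(s_0)>0$ and satisfies $g_\varphi(\tau(s_0),s_0)>0$, the ray with foot $y(s_0)$ is regular.
\end{prop}
\begin{proof}
Discard the exceptional set of Lemma \ref{tube}. Discard also the points where $\tau$ has approximate right derivative $+\infty$ or $-\infty$. They form a null set by the Denjoy--Khintchine theorem \cite[Ch.~IX, \S10]{saks}.

Let $x_0$ be the tip, $e_0=e(s_0)$ and $k_0=g_\varphi(x_0)$. Near $x_0$ put
\[
m=Du/|Du|,\qquad\varrho(x)=\inf\{t>0:U(x-tm(x))=0\}.
\]
By Lemma \ref{tube}, $\varrho(x)\to0$ as $x\to x_0$. A ray that contains a zero of $U$ has direction $D\varphi$ at that point, so $U$ vanishes along it. Hence $\ell\le\varrho$ on $\A\cap\{U>0\}$. Also $U\le2\varrho$. From \eqref{U} and Lemma \ref{short},
\begin{equation}\label{Ueq}
|\Delta_aU-g_\varphi|\le C(|DU|+\varrho)\quad\text{a.e. in }\{U>0\}.
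\end{equation}

\emph{Step 1: some blow-up is a transversal half-plane solution.} By \eqref{Ueq} and non-degeneracy, each limit $U_0$ of $r^{-2}U(x_0+r\,\cdot)$ is an entire $C^{1,1}$ solution of $\Delta_aU_0=k_0\mathbf 1_{\{U_0>0\}}$ with $0\in\partial\{U_0>0\}$. Such solutions are convex. If $Z=\{U_0=0\}$ has interior points, the blow-up of $U_0$ at $0$ is some $k_0Q_n$; see \cite{caff}. In that case $k_0Q_n$ is itself a blow-up of $U$, and $n\cdot e_0\ge0$ by monotonicity in $t$. The rescaled zero sets converge to $Z$ locally in measure, and $Z$ contains the half-line $-\R_+e_0$.

Suppose that $n\cdot e_0>0$ never occurs. If $Z$ has interior points, it lies on one side of the line $\R e_0$. On the other side $\Delta_aU_0=k_0$, with zero Cauchy data on a half-line, so $U_0=k_0Q_n$ there. Thus $Z$ contains the whole line. By convexity, $Z$ is a strip or a half-plane bounded by it.

Let $\Theta(r)$ be the proportion of the rectangle $\{|t-\tau(s_0)|<r,\ 0<s-s_0<r\}$ on which $U=0$. The description of $Z$ and compactness give
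\[
\Theta(r/2)\ge\min\{1,2\Theta(r)\}-o(1)\quad\text{as }r\to0 .
\]
Hence $\Theta(r)\to0$ or $\Theta(r)\to1$. By \eqref{U}, $\tau$ then has approximate right derivative $-\infty$ or $+\infty$ at $s_0$, which was excluded.

\emph{Step 2: conclusion.} Take a sequence $r\to0$ with limit $k_0Q_n$, where $n\cdot e_0>0$. By non-degeneracy, the rescaled functions eventually vanish on each compact subset of $\{x\cdot n<0\}$. So $\varrho\le Cr$ on $B_r(x_0)$. Lemma \ref{flat} applies to $w=U$ and $k=g_\varphi$. Condition (b) is automatic, since $U\in C^1$.

Let $z\in\{U>0\}$ be at distance $d$ from the resulting graph, with nearest point $x$. Interpolating \eqref{expan} with the $C^{1,1}$ bound gives $DU(z)=k(x)DQ_{n(x)}(z-x)+O(d^{5/4})$. Therefore, for small $d$,
\[
|Du(z)|^2=1-2D\varphi\cdot DU+|DU|^2<1 .
\]
So $\Cc=\{U>0\}$ near $x_0$, and there $(\Ll-q')U=g_\varphi$. By Remark \ref{boot}, $x_0$ is a jump point. The other properties of a regular ray follow from Lemma \ref{tube}.
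\end{proof}

\section{Generic regularity of the free boundary}

Let $\Xx$ be the Banach space of bounded holomorphic functions, real on $\R^2$, on a fixed open ball of $\mathbb C^2$ centred at the origin and containing $\overline\Om$. Let $\Xx_+=\Xx\cap\Hh$. It is open in $\Xx$. It is dense in $\Hh$ because $\Xx$ contains the polynomials.

\subsection{Removing the multiple zeros of the slack}

\begin{lema}\label{jets}
For $f$ in an open dense subset of $\Xx_+$, no front is contained in $\{G_0=G_1=G_2=0\}$, and $f+\Ll d_\Om$ has finitely many zeros on $\partial\Om$.
\end{lema}
\begin{proof}
The second property fails only if an analytic function vanishes on a whole component of $\partial\Om$. This is a closed condition, and it is destroyed by adding a small constant to $f$.

For the first, write $e=(\cos\vartheta,\sin\vartheta)$ and put
\[
Y=e^\perp\cdot D_x+\kappa\,\partial_\vartheta-\alpha^{-1}\bigl(f_{e^\perp}+\kappa\,\gamma\cdot e^\perp+\kappa^2\partial_\vartheta\alpha\bigr)\partial_\kappa ,
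\]
so that $YG_0=0$. Define
\[
W_1=YG_1,\qquad W_2=XG_2\;YW_1-XW_1\;YG_2 .
\]
By \eqref{front}, the tangent to a front has the form $\lambda_1Y+\lambda_2X+\lambda_3\partial_\kappa$ with $\lambda_1\ne0$.

Suppose that $G_0=G_1=G_2=0$ on a front, and differentiate at almost every parameter. From $G_0=0$ we get $\lambda_3=0$. From $G_1=0$ we then get $W_1=0$. From $G_2=W_1=0$ we get $W_2=0$. So the map $\mathcal G=(G_1,G_2,W_1,W_2)$, which depends only on $(x,\vartheta,\kappa)$, has infinitely many zeros.

The zero set of $\mathcal G$ over $\overline\Om$ is compact, because $G_1=0$ bounds $\kappa$. Hence the condition that all these zeros be non-degenerate is open in $f$, and it excludes such fronts. We show that it holds for $f+\Pi$, for almost every cubic polynomial $\Pi$.

The five functions $G_1,G_2,W_1,XG_2,YW_1$ are equal, respectively, to
\[
f_e,\quad f_{ee},\quad f_{ee^\perp},\quad f_{eee},\quad f_{ee^\perp e^\perp}
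\]
plus terms involving only derivatives of $f$ of lower order. They therefore define a submersion of $(x,\vartheta,\kappa,\Pi)$ into $\R^5$. By Sard's theorem, for almost every $\Pi$ they have no common zero in the four variables $(x,\vartheta,\kappa)$.

The only third derivative in $XW_1$ and $YG_2$ is $f_{eee^\perp}$. So $\mathcal G$ is a submersion of $(x,\vartheta,\kappa,\Pi)$ wherever $(XG_2,YW_1)\ne(0,0)$. The parametric transversality theorem finishes the proof.
\end{proof}

Double zeros of $g_\varphi$ need a different argument. Let $T\subset\Om$ be a closed segment with rational ends and unit normal $n_T$. Let $J\subset(0,\infty)$ be a compact interval with rational ends, and let $N\in\mathbb N$. If $u$ is $C^2$ and $|Du|=1$ near $T$, let $G^f(t,x)$ be the value of $G_0$ at time $t$ on the orbit starting from $(x,Du(x),u(x),\Delta u(x))$.

Let $\mathcal B(T,J,N)$ be the set of $f\in\Xx_+$ for which $u=u[f]$ has the following properties.
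\begin{itemize}
\item On the open $1/N$-neighbourhood of $T$, $|Du|=1$, $|Du\cdot n_T|\ge1/N$ and $\|u\|_{C^{2,1}}\le N$.
\item For $x\in T$ and $0\le t\le\max J$, the numbers $d_\Om(x+tDu(x))$, $1+t\Delta u(x)$ and $G^f(0,x)$ are at least $1/N$.
\item $\min_{t\in J}G^f(t,x)=0$ for every $x\in T$.
\end{itemize}

\begin{lema}\label{baire}
Each set $\mathcal B(T,J,N)$ is closed and nowhere dense in $\Xx_+$.
\end{lema}
\begin{proof}
Closedness follows from \eqref{stab} and the Arzel\`a--Ascoli theorem. Suppose that $f$ is an interior point. For each $x\in T$, the function $G^f(\cdot,x)$ is analytic and not identically zero. So the compact set
\[
Z=\{x+tDu(x):x\in T,\ t\in J,\ G^f(t,x)=0\}
\]
has zero area. Given $\delta>0$, choose a polynomial $\chi$ with $\chi\ge0$ on $\overline\Om$, $\chi>1$ on $Z$ and $\|\chi\|_{L^3(\Om)}\le\delta$.

For small $\eps>0$, $f_\eps=f+\eps\chi$ belongs to $\mathcal B(T,J,N)$. Let $w$ be the restriction of $(u[f_\eps]-u)/\eps$ to $T$, as a function of arc length. By \eqref{stab}, $0\le w\le C\delta$. By the $C^{2,1}$ bound, $u[f_\eps]\to u$ in $C^2$ near $T$ as $\eps\to0$.

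For $x\in T$ choose $t_\eps\in J$ with $G^{f_\eps}(t_\eps,x)=0$. Then $G^f(t_\eps,x)\to0$ uniformly in $x$. So for small $\eps$ the corresponding point is close to $Z$, and $\chi\ge1$ there.

The state at $x$ is a smooth function of $u$ and its derivatives $u',u''$ along $T$. Only $\kappa=u''/(1-u'^2)$ involves $u''$. Thus $\partial G^f/\partial u''$ lies between two positive constants. Since $G^f(t_\eps,x)\ge0$, the mean value theorem gives
\[
0\ge1+b(x)w''-C(|w|+|w'|)\ \text{ on }T,\qquad c\le b\le C,
\]
with constants independent of $\delta$ and of small $\eps$.

Add to $w$ the function $C'\delta|x-x_T|^2$, where $x_T$ is the midpoint of $T$ and $C'$ is large. The sum has an interior minimum. There $|w'|\le C\delta$ and $w''\ge-C\delta$. Hence $0\ge1-C\delta$, which is false for small $\delta$.
\end{proof}

\begin{prop}\label{dense}
If $f\in\Xx_+$ satisfies the conclusions of Lemma \ref{jets} and belongs to no $\mathcal B(T,J,N)$, then $|\A\setminus\Rr|=0$.
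\end{prop}
\begin{proof}
\emph{Step 1: the set $\A_0=\{x\in\A:\ell(x)=0\}$ is null.} Let $y\in\A_0$ be a density point of $\A$. By Lemma \ref{short}, $M(r)=r^{-2}\sup_{B_r(y)}v$ satisfies $M(r)\le o(1)(1+M(2r))$, so $M(r)\to0$. As $y\in\partial\Cc$, non-degeneracy excludes $K(y)>0$.

If $K(y)<0$, the rays passing near $y$ have $K<0$ at their feet and are negligible. Then $g=0$ a.e. near $y$. So $v$ is smooth near its minimum point $y$, and $\Delta_av(y)=K(y)<0$, which is impossible.

Thus $K=0$ a.e. on $\A_0$, and hence $DK=0$ a.e. on $\A_0$. By \eqref{KG}, $G_0=G_1=G_2=0$ a.e. there. If $|\A_0|>0$, then by Lemma \ref{fit}(i) the states of $\A_0$ along a suitable transversal segment form a front. This contradicts Lemma \ref{jets}.

\emph{Step 2: almost every ray issues from a base.} By Proposition \ref{feet}, it suffices to show that the rays with foot $y\in\Om$ and $G_1(y)=G_2(y)=0$ are negligible. Suppose not. If a non-negligible part of them has some $G_j(y)\ne0$, Lemma \ref{orbit} gives a front of feet in $\{G_0=G_1=G_2=0\}$. Otherwise, by analyticity, all $G_j$ vanish along the orbits, and the states at the crossings give such a front. Both cases contradict Lemma \ref{jets}.

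\emph{Step 3: almost every ray issuing from a base is regular.} Countably many bases suffice. On each of them $g_\varphi(t,s)$ is analytic, by (H1) and Lemma \ref{anal}. Let $\tau(s_0)>0$. Apart from finitely many points of $\partial\Om$, $s_0$ is admissible up to some positive time. Discard the exceptional set of Lemma \ref{tube}.

By the Weierstrass preparation theorem we may discard countably many more $s_0$ and assume the following. Near each zero $(t_*,s_0)$, the function $g_\varphi$ is the product of a non-vanishing function and $(t-t_*(s))^j$, with $t_*(\cdot)$ analytic. Suppose that there is a zero in $(0,\tau(s_0)]$, and let $t_*$ be the first one.

If $j$ is odd, then $g_\varphi<0$ just above the curve $t=t_*(s)$. There $(\Ll-q')U<0$ by \eqref{U}, so $U>0$. Hopf's lemma gives $DU(t_*,s_0)\ne0$. This is impossible at an interior zero of the non-negative $C^1$ function $U$.

If $j$ is even, then $g_\varphi\ge0$ near $(t_*,s_0)$, and it vanishes on the curve. By Lemma \ref{tube}, $u=\varphi$ near $(t_*/2,s_0)$. Taking a short transversal segment $T$ near that point, we find $f\in\mathcal B(T,J,N)$ for some $J$ and $N$. This was excluded.

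Hence $g_\varphi>0$ on $(0,\tau(s_0)]\times\{s_0\}$, and Proposition \ref{tips} applies.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
We now write $\A(f)$ and $\Rr(f)$ to show the dependence on $f$.

\begin{lema}\label{persist}
Let $f_j\to f$ in $\Hh$. Every point of $\Rr(f)$ has a neighbourhood contained in $\Rr(f_j)$ for all large $j$. In particular $\Rr(f)$ is open.
\end{lema}
\begin{proof}
By Proposition \ref{exist}, $u_j=u[f_j]\to u$ in $C^1_{\loc}$, with locally uniform $C^{1,1}$ bounds. So the constants in Lemma \ref{short} are uniform in $j$. Fix a regular ray of $u$, with foot $y=y(s_0)$, tip $x_0$ and coordinates $(t,s)$.

Suppose first that $y$ is reflecting. Then $v_r\to K(y)Q_n$ with $n\cdot e(y)<0$. For a fixed small $r$, Lemma \ref{flat} therefore applies to $v_j$ for all large $j$, as in Case 1 of Proposition \ref{feet}. In a fixed neighbourhood of $y$ we obtain arcs of reflecting points of $u_j$. They are bounded in $C^{1,1/2}$, and by \eqref{expan} they converge in $C^1$ to the arc of $u$.

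On these arcs the curvatures $-F_j/\alpha(e_j)$ are uniformly Lipschitz and converge uniformly. Hence the corresponding functions $\varphi_j$ are defined near the whole closed ray, are bounded in $C^{2,1}$, and converge to $\varphi$ in $C^2$. Moreover $U_j=\varphi_j-u_j$ vanishes in a fixed neighbourhood of a point $(t_0,s_0)$, with $t_0>0$ small. If instead $y\in\partial\Om$, put $\varphi_j=\varphi$ and $t_0=0$.

Let $t_0<T<T+\delta<\tau(s_0)$, and put
\[
\omega=t-T+\Lambda(s-s_0)^2,\qquad E=\{t>t_0,\ \omega<\delta\}.
\]
For large $\Lambda$, we have $U=0$ and $g_\varphi>0$ on $\overline E$. Since $U_j\to U$ uniformly, Lemma \ref{barrier} gives $U_j=0$ on $E\cap\{\omega\le0\}$ for large $j$.

Take $T$ close to $\tau(s_0)$. Then $\varrho_j$ is uniformly small near $x_0$, so \eqref{Ueq} and non-degeneracy hold for $U_j$ with uniform constants. As $x_0$ is a jump point, the blow-up of $U$ at $x_0$ is a transversal half-plane solution. So Step 2 of Proposition \ref{tips} applies to $U_j$, with a fixed small $r$ and all large $j$. In a fixed neighbourhood of $x_0$, $\partial\{U_j>0\}$ is therefore an arc of jump points, and these arcs converge to that of $u$.

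By monotonicity along its rays, $U_j$ vanishes between the base and this arc. There $g_{\varphi_j}>0$. Near a reflecting base this follows from $G_1\ge c$, and elsewhere from uniform convergence. So all rays of $u_j$ with foot in a fixed neighbourhood of $y$ are regular, and they cover a fixed neighbourhood of any given interior point of the original ray.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{persist}, $f\mapsto|\Rr(f)|$ is lower semicontinuous on $\Hh$. By $C^1_{\loc}$ convergence, $f\mapsto|\A(f)|$ is upper semicontinuous. Hence
\[
\{f\in\Hh:|\A(f)\setminus\Rr(f)|=0\}=\bigcap_{k\ge1}\{f\in\Hh:|\A(f)|-|\Rr(f)|<1/k\}
\]
is a $G_\delta$ set. By Lemmas \ref{jets} and \ref{baire}, Proposition \ref{dense} and Baire's theorem, it contains a dense subset of $\Xx_+$. So it is dense in $\Hh$.

Its preimage under the homeomorphism of Corollary \ref{homeo} is a dense $G_\delta$ set of costs $h$. Finally, $u$ is smooth on the open set $\Cc\cup\Rr$, and the free boundary is contained in $\A\setminus\Rr$.
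\end{proof}

\begin{rem}\label{sharp}
Already for $\nu=0$, there is a non-empty open set of costs for which some free boundary point is neither a reflecting point nor a jump point. For a dense $G_\delta$ subset of this open set, points of both kinds occur as well.

To see this, choose $h_0>0$ so concentrated near an interior point that the solution $\eta$ of the linear Dirichlet problem has its largest gradient inside $\Om$. Add a small bump function to $\eta$ and multiply by a constant, changing $h_0$ accordingly. We may then assume that $\max|D\eta|=1$ is attained only inside a small disc $E$, on which $D\eta$ is almost constant. Thus $u[h_0]=\eta$.

For $h$ near $h_0$ we have $|Du|<1$ near $\partial E$. The solution of the linear equation in $\Om\setminus\overline E$ with boundary values $u$ has gradient less than one, so it equals $u$ by Lemma \ref{comp}. Hence $\A$ is a compact subset of $E$. For the non-empty open set of such $h$ whose linear solution in $\Om$ violates the constraint, $|\A|>0$.

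An outermost integral curve of $Du$ in $E$ that meets $\A$ does so at a point where the free boundary is not a transversal arc. Since no ray reaches $\partial\Om$, Theorem \ref{main} gives the second assertion.
\end{rem}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of some technical results}

\begin{proof}[Proof of Lemma \ref{bern}]
We drop the index $\eps$. Put $\lambda=\eps^{-1}\psi'((H-1)/\eps)$ outside the unit disc and $\lambda=0$ inside. From $\beta\le\lambda(H-1)$ and the properties of $H$,
\[
|D\beta|\le C\lambda|\xi|,\qquad D^2\beta\ge c\lambda I,\qquad D\beta\cdot\xi-\beta\ge c\lambda|\xi|^2 .
\]
Let $\mathcal Mw=-\Ll w+D\beta(Du)\cdot Dw$. From \eqref{pen}, for every unit vector $b$,
\[
\mathcal Mu\ge c\lambda|Du|^2-C,\qquad
\mathcal M|Du|^2\le-c|D^2u|^2+C|Du|,\qquad
\mathcal Mu_{bb}\le C-q'u_{bb}-c\lambda u_{bb}^2 .
\]
Fix a smooth cutoff function $0\le\zeta\le1$ with compact support in $\Om$.

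For the gradient, let $\Lambda=\max\zeta|Du|$, and assume $\Lambda\ge1$. As in \cite{moreno}, we include $\Lambda$ in the auxiliary function and put $w=\zeta^2|Du|^2-N\Lambda u$. For large $N$,
\[
\mathcal Mw\le C(\Lambda+|Du|^2)-\lambda\Lambda|Du|^2 .
\]
Where $|Du|\ge2$ and $\eps$ is small, $\lambda=1/\eps$ and the right side is negative. So $\max w\le4$. This gives $\Lambda^2\le4+N\Lambda\max u$, which bounds $\Lambda$.

For the Hessian, maximize $w=\zeta^2u_{bb}+|Du|^2$ over the support of $\zeta$ and over $b$. We may assume that $\zeta u_{bb}$ is large at the maximum. The terms of $\mathcal Mw$ containing $\lambda$ are then at most $\lambda(C\zeta u_{bb}-c\zeta^2u_{bb}^2)\le0$. From $Dw=0$ we get $\zeta^2|Du_{bb}|\le C|D^2u|$. Therefore
\[
0\le\mathcal Mw\le C+C|D^2u|/\zeta-c|D^2u|^2,
\]
and $\zeta|D^2u|\le C$ at that point. So $D^2u\le CI$ locally. Together with $\Delta_au=\beta+q'u-\gamma\cdot Du-f\ge-C$, this bounds $|D^2u|$ and then $\beta$.
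\end{proof}

\begin{proof}[Proof of Lemma \ref{flat}]
After a linear change of variables, which only affects the constants, $a=I$. Consider a function $W\ge0$ in $B_1$ that satisfies (b), with $m\cdot n\ge3\theta/4$, and
\begin{equation}\label{norm}
|\Delta W-1|\le\delta\eps(1+|DW|)\ \text{ in }\{W>0\},\qquad|W-\tfrac12l_+^2|\le\eps ,
\end{equation}
where $l(z)=z\cdot n-l_0$ and $|l_0|\le1/8$. The numbers $\eps$ and $\delta$ are small.

\emph{Step 1.} We claim that
\begin{equation}\label{trap}
\tfrac12(l-65\eps)_+^2\le W\le\tfrac12(l+65\eps)_+^2\quad\text{in }B_{1/2}.
\end{equation}
For $\bar z\in B_{1/2}$ put
\[
\phi^\pm=\tfrac12(1\mp65\eps)(l\pm65\eps)_+^2\pm16\eps|z-\bar z|^2 .
\]
Since $l\le1$ on $B_{3/4}$, we have $\phi^-\le W\le\phi^+$ on $\partial B_{1/4}(\bar z)$. Also $\Delta\phi^+\le1-\eps$. By Bony's maximum principle, $W-\phi^+$ has no positive interior maximum.

At a positive interior maximum of $\phi^--W$ we have $\phi^->0$, and hence $\Delta\phi^-=1+\eps$. So $W>0$ is impossible there. Moreover $\phi^->0$ gives $l-65\eps>\sqrt\eps\,|z-\bar z|$. Thus $D\phi^-$ is non-zero and has direction $n+O(\sqrt\eps)$, so $W=0$ is excluded by (b). Evaluating $\phi^-\le W\le\phi^+$ at $\bar z$ proves \eqref{trap}.

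\emph{Step 2.} Assume also that $0\in\partial\{W>0\}$. Then $|l_0|\le65\eps$ by \eqref{trap}, and $\widetilde W=(W-\frac12(z\cdot n)_+^2)/\eps$ satisfies $|\widetilde W|\le C((z\cdot n)_++\eps)$ in $B_{1/2}$.

Let $\eps,\delta\to0$ along a sequence of such functions. By this bound and interior estimates, a subsequence of $\widetilde W$ converges uniformly in $B_{1/4}$. The limit vanishes for $z\cdot n\le0$ and is harmonic for $z\cdot n>0$. By odd reflection it equals
\[
(z\cdot n)_+(b_1+b_2\,z\cdot n^\perp)+O(|z|^3),
\]
with universal bounds. The first term is the first-order effect of a translation and a rotation of $\frac12(z\cdot n)_+^2$. Fix a small $\rho\le\theta/8$, and then take $\eps,\delta$ small. We obtain $l'(z)=z\cdot n'-l_0'$ with $|n'|=1$ and
\[
|n'-n|+|l_0'|\le C\eps,\qquad|W-\tfrac12(l')_+^2|\le\eps\rho^{5/2}\ \text{ in }B_\rho .
\]
By \eqref{trap}, we also have $W(z-2\rho\theta^{-1}m(z))=0$ for $z\in B_\rho$.

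\emph{Step 3.} Let $x\in\partial\{w>0\}\cap B_{r/16}(x_0)$, and fix a small $\eps_*$. Put
\[
\rho_i=\rho^ir/2,\qquad W_i(z)=\frac{w(x+\rho_iz)}{k(x)\rho_i^2}.
\]
We show by induction that $W_i$ satisfies \eqref{norm} with $\eps=\eps_*\rho^{i/2}$ and some normal $n_i$, and that $\varrho\le C\rho_i$ on $B_{\rho_i}(x)$.

By (a), the bound on $\varrho$ gives $|\Delta W_i-1|\le C\rho_i(1+|DW_i|)$. This implies the first part of \eqref{norm} if $r_0$ is small. For $i=0$ the remaining claims follow from (a) and (c), if $\eps_0$ and $r_0$ are small. The induction step is Step 2, whose last assertion gives $\varrho\le2\rho_{i+1}/\theta$ on $B_{\rho_{i+1}}(x)$.

The normals $n_i$ converge geometrically to some $n(x)$, and they stay within $C\eps_*$ of $n$. This proves \eqref{expan}. By \eqref{trap}, in $B_d(x)$ the set $\{w>0\}$ lies between two half-planes with normal $n(x)$, whose boundaries are within $C\eps_*r^{-1/2}d^{3/2}$ of $x$. Step 1 at $x_0$ shows that every line parallel to $n$ passing near $x_0$ meets $\partial\{w>0\}$. These two facts give the $C^{1,1/2}$ graph.
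\end{proof}

\begin{proof}[Proof of Lemma \ref{anal}]
We use the hodograph method of \cite{kn,kns}. Choose coordinates in which the second axis is the normal to the arc at the given point, directed into $\Cc$. Put $w=\partial_2v$ and $W=(u,\partial_1u,\partial_2u,\partial_1v)$.

By \eqref{hess}, in $\Cc$ the Hessian $D^2u$ is an analytic function of $(x,W,w)$. By \eqref{K}, $D^2v$ is an analytic function of $(x,W,w,Dw)$. Differentiating $\Delta_au=-F$ and $\Delta_av=K+B\cdot Dv$ once, we see that the same is true of $\Delta_aw$ and $\Delta_aW$.

On the arc, $Dv=0$ and $D^2v=K\,n\otimes n/(an\cdot n)$, with $K>0$. Hence, on the arc,
\[
w=0,\qquad\partial_2w>0,\qquad aDw\cdot Dw=K\partial_2w,\qquad W_4=0,
\]
and $\partial_2W_1,\partial_2W_2,\partial_2W_3$ are analytic functions of $(x,W)$.

Take $(x_1,w)$ as new coordinates, and write $x_2=\Xi(x_1,w)$. Since $\Delta_ax_2=0$, every component $\Upsilon$ of $(\Xi,W)$ satisfies an equation
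\[
\sum_{i,j}A^{ij}(D\Xi)\,\partial_{ij}\Upsilon=\text{an analytic function of the coordinates, of $(\Xi,W)$ and of its first derivatives},
\]
with one and the same analytic positive definite matrix $A$. The boundary is now flat. The condition for $\Xi$ is
\[
K\partial_2\Xi=a(-\partial_1\Xi,1)\cdot(-\partial_1\Xi,1),
\]
which is oblique and contains no derivative of $W$. The other conditions are a Dirichlet condition for $W_4$, and oblique conditions for $W_1,W_2,W_3$ in which the only other derivative is $\partial_2\Xi$.

The principal part of the boundary value problem is therefore triangular, with scalar Dirichlet and oblique problems on the diagonal. So it satisfies the complementing condition. Smooth solutions of analytic elliptic systems with analytic complementing boundary conditions are analytic up to a flat boundary \cite[\S\S6.7--6.8]{morrey}. Hence $\Xi$ and $W$ are analytic up to $w=0$.
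\end{proof}

\end{document}
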